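\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{\LARGE\bf Distributed Estimation of Graph Spectrum\\ with a Nearly Optimal Number of Short Broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

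\begin{abstract}
In this paper, we determine, up to polylogarithmic factors, how many rounds of local broadcast the $N$ labeled nodes of a connected undirected graph need to learn the spectrum of a real matrix $W$ supported on the graph. Each node knows only $N$, its neighbors, and its row of $W$, which is scaled so that $\|W\|\le1$ and need not be symmetric, cyclic, or diagonalizable. Local computation is unrestricted. If a node may broadcast one real number per round and can find polynomial roots exactly, we show that $O(N)$ rounds almost surely give the exact spectrum with multiplicities. Our main result concerns nodes that may broadcast only $O(\log N)$ bits per round. For these, we give a randomized algorithm that takes $N\log(1/\epsilon)\operatorname{polylog}N$ rounds and, with high probability, gives every node the spectrum of a matrix within distance $\epsilon$ of $W$. Finally, we show that this bound is optimal in the worst case, up to polylogarithmic factors, for every $\epsilon\le N^{-3}$.
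\end{abstract}

\section{Introduction}\label{sec:intr}

Much of the behavior of a network is governed by the eigenvalues of a matrix attached to it. Those of the Laplacian control diffusion and reveal bottlenecks \cite{Chung97}, and those of a nonsymmetric coupling matrix decide whether an interconnected linear system is stable. When every node holds one row of the matrix, it is natural to ask how much the nodes must say to each other before they all know these eigenvalues.

Several distributed algorithms address this question. Laplacian eigenvalues are read off from oscillations in \cite{Sahai12, Franceschelli13}. For a general matrix $W$ on $N$ nodes, Yang and Tang \cite{YangTang15} give a flow on $N$-dimensional messages that converges exponentially to the characteristic polynomial if $W$ is cyclic. Its rate depends on the conditioning of a Krylov matrix. For other $W$ they obtain the spectrum of a perturbed matrix, and they leave numerical robustness open. Later, \cite{Charalambous16} gave a finite-time method and \cite{Gusrialdi17} a method based on distributed inversion, both for strongly connected digraphs. All of these algorithms exchange real numbers. With messages of $O(\log N)$ bits, the Laplacian spectrum can be found to relative error $\epsilon$ in $\tO(N/\epsilon^2)$ rounds by collecting a sparsifier \cite{KoutisXu16, Forster22, Maus25}, where $\tO$ hides powers of $\log N$. Maus and de Vos \cite{Maus25} obtain faster algorithms, still polynomial in $1/\epsilon$, for a few extreme eigenvalues and for the spectrum without multiplicities. Le Gall \cite{LeGall16} treats exact linear algebra when all pairs of nodes can communicate. For high accuracy on a general graph one can send the whole matrix to everyone, which takes $\tO(N^2\log(1/\epsilon))$ rounds. We know of no earlier bound that is subquadratic in $N$ and logarithmic in $1/\epsilon$ when each node must send the same short message to all its neighbors.

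In this paper, we obtain such a bound for every matrix of norm at most one on every connected undirected graph, with labeled nodes and free local computation (Section~\ref{sec:prob}). We first show that, with exact real arithmetic, cyclicity and asymptotic convergence can both be removed from \cite{YangTang15}: $O(N)$ scalar broadcasts per node almost surely give the exact spectrum (Theorem~\ref{thm:exact} in Section~\ref{sec:exact}). We then turn to broadcasts of $O(\log N)$ bits. We cover all but $\tO(N)$ edges by highly connected sets of nodes, called committees, which can talk at a much higher rate than a single node (Section~\ref{sec:comm}). We arrange the committees along the small vertex cuts of the graph (Section~\ref{sec:tree}) and let them exchange randomly regularized transfer functions. This yields our main result: with high probability, all $N$ eigenvalues are found with backward error $\epsilon$ in $\tO(N\log(1/\epsilon))$ rounds (Theorem~\ref{thm:main} in Section~\ref{sec:esti}). Finally, we prove nearly matching lower bounds (Section~\ref{sec:lower}) and list what remains open (Section~\ref{sec:conc}).

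\section{Problem Formulation}\label{sec:prob}

Let $\cG=(\cV,\cE)$ be a connected undirected graph on $\cV=\{1,\ldots,N\}$, $N\ge2$, and let $W=[w_{ij}]\in\mathbb R^{N\times N}$. We write $\|\cdot\|$ for the spectral norm and $W[X,Y]$ for the submatrix with rows $X$ and columns $Y$.

\begin{assumption}\label{asm:W}
We have $\|W\|\le1$, and $w_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin\cE$.
\end{assumption}

The second condition is that of \cite{YangTang15}. The first only fixes the scale, and any known bound on $\|W\|$ can take its place. Node $i$ knows $N$, its own label, the labels of its neighbors, and row $i$ of $W$. Time is divided into rounds. In a round, each node may transmit one message, which all its neighbors receive without error. We count rounds only, and we distinguish two kinds of messages:

\begin{scenario}\label{sce:real}
A message is one real number, and the nodes perform arithmetic and polynomial root finding exactly.
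\end{scenario}

\begin{scenario}\label{sce:bits}
A message is one {\em word} of $O(\log N)$ bits.
\end{scenario}

Scenario~\ref{sce:real} is the unquantized setting of \cite{YangTang15}, restricted to scalar messages. Scenario~\ref{sce:bits} is known as Broadcast CONGEST. The goal in Scenario~\ref{sce:real} is the exact spectrum. The goal in Scenario~\ref{sce:bits} is the following, for an $\epsilon\in(0,1/2]$ known to all nodes:

\begin{definition}
A list of $N$ complex numbers is an {\em $\epsilon$-spectrum} of $W$ if it is the list of eigenvalues, with algebraic multiplicities, of some $W'\in\mathbb C^{N\times N}$ with $\|W'-W\|\le\epsilon$.
\end{definition}

``With high probability'' (w.h.p.) means with probability at least $1-N^{-c}$, where $c$ is any constant fixed in advance. Implied constants may depend on $c$. In Scenario~\ref{sce:bits} we let the nodes share a random string, and we remove this convenience in the proof of Theorem~\ref{thm:main}. We use two standard tools, the second of which is the random delay method of \cite{LMR94}:

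\begin{lemma}\label{lem:tools}
(a) Any $q$ messages held anywhere in the network can be {\em announced}, i.e., made known to all nodes, in $O(N+q)$ rounds. So can $q$ sums or maxima of message-sized numbers, one from each node.

(b) Suppose $N^{O(1)}$ deterministic procedures, each lasting at most $T$ rounds on its own, together ask no node to transmit more than $C$ times, where $C,T\le N^{O(1)}$ are known. Then w.h.p.\ they can all be run in $O((C+T)\log N)$ rounds.
\end{lemma}

\begin{proof}
For (a), build a breadth-first tree from node $1$, pipeline the messages or partial results to the root, and pipeline the answers back. For (b), delay each procedure by an independent uniform time in $\{1,\ldots,C\}$. The number of transmissions asked of a node at a given time is a sum of independent indicators with mean at most $1$. W.h.p.\ all these numbers are $O(\log N)$, so $O(\log N)$ rounds per time step suffice.
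\end{proof}

\section{Finding the Exact Spectrum in Scenario~\ref{sce:real}}\label{sec:exact}

In this section, we show that the perturbation of \cite{YangTang15} need not cause any error. The nodes first find the distinct eigenvalues by Wiedemann's method \cite{Wiedemann86}, a relative of the finite-time technique of \cite{Sundaram07}. They then perturb $W$ only in order to count multiplicities.

\begin{algorithm}[For Scenario~\ref{sce:real}]\label{alg:real}\
\begin{enumerate}
\item Each node $i$ draws $y_i(0)$ and $c_i$ independently from a distribution with a density. The nodes iterate $y(t+1)=Wy(t)$ and announce $s_t=\sum_ic_iy_i(t)$ for $0\le t<2N$. They find the monic polynomial $\sum_jq_jz^j$ of least degree with $\sum_jq_js_{t+j}=0$ for $0\le t<N$, and its distinct roots $\theta_1,\ldots,\theta_r$.
\item Let $\delta=\min\{1,\min_{j\ne l}|\theta_j-\theta_l|\}$. Each node $i$ adds to $w_{ii}$ an independent uniform number from $[-(\delta/6)^N,(\delta/6)^N]$, and Step~1 is repeated for the new matrix.
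\item Each $\theta_j$ is output as many times as there are new roots in the disc $|z-\theta_j|<\delta/2$.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{asm:W}, Algorithm~\ref{alg:real} takes $O(N)$ rounds and almost surely gives every node the exact spectrum of $W$, with algebraic multiplicities.
\end{theorem}

\begin{proof}
The round bound follows from Lemma~\ref{lem:tools}(a). Let the minimal polynomial of $W$ have degree $n$. There is a real $y(0)$ for which $y(0),\ldots,y(n-1)$ are independent, and then a vector $(c_i)$ with $s_0=\cdots=s_{n-2}=0$ and $s_{n-1}=1$. Hence $\det[s_{j+l}]_{0\le j,l<n}$ is a nonzero polynomial in the random numbers and almost surely does not vanish. In that case Step~1 returns the minimal polynomial.

Let $D$ be the diagonal perturbation. By Gershgorin's theorem, the discriminant of $\det(z-W-D)$ is a nonzero polynomial in $D$. Thus $W+D$ almost surely has $N$ distinct eigenvalues, and Step~2 finds them all. If $|z-\theta_j|=\delta/2$, then
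\[
\|(z-W)^{-1}\|\le\frac{\|z-W\|^{N-1}}{|\det(z-W)|}\le3^{N-1}(2/\delta)^N,
\]
so $\|D\|\,\|(z-W)^{-1}\|\le1/3$. Therefore no eigenvalue of $W+\tau D$ meets these circles as $\tau$ goes from $0$ to $1$, and the counts in Step~3 are correct.
\end{proof}

Algorithm~\ref{alg:real} uses exponentially small perturbations and Hankel matrices that may be very ill-conditioned. Scenario~\ref{sce:bits} therefore calls for a different method, which occupies the next three sections.

\section{Forming a Set of Committees in Scenario~\ref{sce:bits}}\label{sec:comm}

In this section, we group the nodes so that dense parts of $W$ can be handled. In $\tO(N)$ rounds a node transmits only $\tO(N)$ words, so no single node can speak for a dense part. We therefore look for sets of nodes that all know the same data and can each transmit a share of it.

A {\em separation} is a pair $(Y,Z)$ with $Y\cup Z=\cV$ and no edge between $Y\setminus Z$ and $Z\setminus Y$. Its {\em sides} are $Y$ and $Z$, and its {\em order} is $|Y\cap Z|$.

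\begin{definition}
A {\em committee} $a$ consists of a set $K_a\subseteq\cV$ of {\em members}, a power of two $k_a$ called its {\em strength}, and a set $\cE_a$ of edges with both ends in $K_a$, such that:
\begin{itemize}
\item[(C1)] $|K_a|\ge2k_a$, and $K_a$ lies in a side of every separation of order less than $k_a$;
\item[(C2)] if at most $k_a$ members, whose labels are known to all nodes, hold one word each, then all members can learn these words in $\tO(1)$ rounds, with other nodes acting as relays;
\item[(C3)] every node meets $\tO(k_a)$ edges of $\cE_a$.
\end{itemize}
\end{definition}

The side in (C1) is unique, because $K_a$ is too large to lie in $Y\cap Z$. Broadcasting at a rate close to the vertex connectivity of the whole graph is studied in \cite{CGK14}. We need a local version, which we build from an expander decomposition \cite{KVV04} and random-walk routing \cite{BFU94}:

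\begin{lemma}\label{lem:comm}
In $\tO(N)$ rounds, w.h.p., the nodes can form committees with $\sum_a|K_a|=\tO(N)$ such that the sets $\cE_a$, together with a set $\cE_0$ of $\tO(N)$ edges, partition $\cE$. Every node learns all $K_a$ and $k_a$ and the class of each of its own edges.
\end{lemma}

\begin{proof}
Let $L=C_0\lceil\log_2N\rceil$ for a large constant $C_0$. Suppose $m$ edges are still unassigned. If $m\le NL^{10}$, they form $\cE_0$. Otherwise, we assign at least $m/(8L^2)$ of them in $\tO(N)$ rounds, to committees of total size $\tO(N)$. Repeating this $O(L^3)$ times proves the lemma. Until the proof of (C1), edges and degrees refer to unassigned edges.

{\em Equalizing degrees.} Announce all degrees, and let $\cV_i$ be the set of nodes with degree in $(2^{i-1},2^i]$. By announcing at most $L^2$ sums, find $i\le j$ such that $m'\ge m/L^2$ edges join $\cV_i$ to $\cV_j$. Put $d=2^i$. Since $m'\le dN$, we have $d\ge L^8$. If $i=j$, let $\widehat\cG$ be the graph of these edges on $\cV_i$. If $i<j$, split $\cV_i$ at random into $2^{j-i}$ groups, give each group its own copy of $\cV_j$, and let $\widehat\cG$ be the disjoint union of the resulting bipartite graphs. In both cases $\widehat\cG$ has $m'$ edges, and w.h.p.\ its degrees are at most $2d$. Since $|\cV_i|$ and $2^{j-i}|\cV_j|$ are at most $4m/d$, its number $n$ of vertices satisfies
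\begin{align}
n\le8m/d\le8L^2m'/d\le8L^2N.\label{eq:n}
\end{align}

{\em Finding expanders.} Sample each edge of $\widehat\cG$ independently with probability $p=L^4/d$. W.h.p.\ the sampled degrees are at most $\Delta=4L^4$, so the sample can be announced. By \eqref{eq:n}, $pm'\ge L^2n/8$. A fixed vertex partition that cuts at least $m'/2$ edges of $\widehat\cG$ cuts fewer than $pm'/4$ sampled edges with probability at most $e^{-pm'/16}$. There are at most $n^n\le e^{nL}$ partitions, so w.h.p.\ this happens for none of them.

All nodes now compute the same partition. Starting from one part, as long as a part $U$ has a subset $X$ with $|X|\le|U|/2$ that is joined to $U\setminus X$ by fewer than $|X|$ sampled edges, they split $X$ off. Charge the cut edges to the vertices of $X$. Each vertex is charged at most $\log_2n$ times, so at most $nL<pm'/4$ sampled edges are cut. Hence at least $m'/2$ edges of $\widehat\cG$ lie inside parts. Each final part $U$ has edge expansion at least $1$ in the sample. In particular it is connected, so its vertices are distinct nodes of $\cG$.

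{\em Choosing members.} Put $d_0=d/(32L^2)$, and let $k$ be the largest power of two not exceeding $d/L^7$. Then $nd_0\le m'/4$ and $(\Delta+1)k\le d_0$. For each part $U$, let $K$ be the set of its vertices with at least $d_0$ neighbors in $U$ in the graph $\widehat\cG$, and announce $K$. If $|K|>d_0$, form a committee of strength $k$ from $K$ and the edges of $\widehat\cG$ inside $K$. At most $nd_0$ edges inside parts have an end outside $K$, and at most $nd_0/2$ lie in sets with $|K|\le d_0$. Thus at least $m'/8$ edges are assigned. The total size is at most $n$, and (C3) holds because $2d\le4L^7k$.

{\em Proof of (C1).} We have $|K|>d_0\ge2k$. Let $(Y,Z)$ be a separation of $\cG$ with $S=Y\cap Z$ and $|S|<k$. By symmetry, assume that $X=U\setminus Z$ has at most $|U|/2$ elements. Every edge leaving $X$ within $U$ ends in $S$, so $|X|\le\Delta|S|$ by expansion. A member in $X$ would have $d_0$ neighbors in $X\cup S$, but $|X\cup S|<(\Delta+1)k\le d_0$. Hence $K\subseteq Z$.

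{\em Proof of (C2).} We first route words from distinct sources $x_i\in U$ to distinct targets $y_i\in U$. Let $\Pi$ be the transition matrix of the walk on $U$ that follows each sampled edge with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric and lazy. By Cheeger's inequality \cite{SinclairJerrum89}, its spectral gap is at least $1/(8\Delta^2)$. So for $\ell=\lceil8\Delta^2\ln(2N)\rceil$ and $\tau\ge\ell$, all entries of $\Pi^\tau$ lie in $[1/(2|U|),3/(2|U|)]$. Send word $i$ along an independent walk of length $2\ell$ from $x_i$, conditioned to end at $y_i$. For $\tau\le\ell$, the expected number of words at $v$ at time $\tau$ is
\[
\sum_i\frac{\Pi^\tau(x_i,v)\,\Pi^{2\ell-\tau}(v,y_i)}{\Pi^{2\ell}(x_i,y_i)}\le3\sum_i\Pi^\tau(x_i,v)\le3,
\]
and the case $\tau>\ell$ is symmetric. By the Chernoff bound, some choice of walks never puts more than $O(\log N)$ words at one vertex. All nodes can compute the same such choice, so the routing takes $\tO(1)$ rounds.

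Now color $U$ at random with $k$ colors. Since $d_0/k\ge L^4$, w.h.p.\ every member has neighbors in $U$ of all colors. Route word $j$ to a vertex of color $j$. With $\lceil\log_2N\rceil$ more routings, each doubling the number of informed vertices of every unfinished color, give word $j$ to all vertices of color $j$. Then let every vertex of $U$ transmit its word once.
\end{proof}

\section{Arranging the Committees in a Tree}\label{sec:tree}

In this section, we build a tree decomposition of $\cG$ in which the rate at which two adjacent committees can talk matches the size of the cut between them. Such decompositions go back to the tangle-tree theorem of Robertson and Seymour \cite{RS91}; see also \cite{CDHS14}. The tie-breaking and uncrossing below follow their ideas. Our task is to find the tree in $\tO(N)$ rounds.

For committees $a,b$, let $\kappa(a,b)$ be the least order of a separation $(Y,Z)$ with $K_a\subseteq Y$ and $K_b\subseteq Z$. By Menger's theorem, it is the largest number of vertex-disjoint paths from $K_a$ to $K_b$. Call $a$ and $b$ {\em distinguishable} if $\kappa(a,b)<\min\{k_a,k_b\}$.

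Write $(Y,Z)\le(Y',Z')$ if $Y\subseteq Y'$ and $Z\supseteq Z'$. This order has meet $(Y\cap Y',Z\cup Z')$ and join $(Y\cup Y',Z\cap Z')$. Two separations are {\em nested} if they are comparable after possibly exchanging the sides of one of them. Define the {\em weight}
\[
\omega(Y,Z)=|Y\cap Z|-4^{-N-1}|\beta(Y,Z)|,\qquad\beta(Y,Z)=\sum_{v\in Y}4^v-\sum_{v\in Z}4^v.
\]
Smaller order implies smaller weight, and the weight determines the unordered pair $\{Y,Z\}$. The order and $\beta$ are modular, $\beta$ is monotone, and $|\cdot|$ is convex, so
\begin{align}
\omega(s\wedge s')+\omega(s\vee s')\le\omega(s)+\omega(s').\label{eq:submod}
\end{align}
For distinguishable $a,b$, let $s(a,b)$ be the unique separation $(Y,Z)$ of least weight with $K_a\subseteq Y$ and $K_b\subseteq Z$.

We say that the nodes {\em hold} a separation if each node knows which sides contain it. The order of a held separation is a sum. A number $\sum_ve_v4^v$ with integers $|e_v|\le2$ has the sign of its last nonzero digit, which is found by one maximum. So two weights can be compared by $O(1)$ announcements. With a sorting network of depth $O(\log^2N)$ \cite{Batcher68}, the nodes can sort $\tO(N)$ held separations by weight, and detect ties, in $\tO(N)$ rounds.

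The next lemma uses the bound of Even and Tarjan \cite{EvenTarjan75} on the length of augmenting paths. For distributed augmenting paths with few disjoint paths, see \cite{Jiang23}.

\begin{lemma}\label{lem:flow}
Let a list of pairs $(a,b)$ be known to all nodes, with no committee appearing twice as $a$. In $\tO(N)$ rounds, w.h.p., the nodes can find for every pair at least $\min\{k_a,k_b,\kappa(a,b)\}$ disjoint paths from $K_a$ to $K_b$ and announce their ends. For every distinguishable pair they then hold $s(a,b)$.
\end{lemma}

\begin{proof}
Fix a pair and let $k=\min\{k_a,k_b\}$. Split each node $v$ into an arc $v^-\to v^+$ of capacity $1$. Add arcs of infinite capacity $u^+\to v^-$ for adjacent $u,v$, from a source to $v^-$ for $v\in K_a$, and from $v^+$ to a sink for $v\in K_b$. An integral flow is stored as a predecessor and a successor at each saturated node.

A {\em search of depth $\ell$} grows a breadth-first forest in the residual network from the vertices $v^-$ with $v\in K_a$, through at most $\ell$ layers. In each tree that reaches the sink, a flag is passed up to the root, and a token is passed down one flagged branch to augment along it. A search takes $O(\ell)$ rounds and $O(1)$ transmissions per node. It increases the flow if some augmenting path has at most $\ell$ inner vertices.

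Every $v^\pm$ has residual in-capacity or out-capacity at most $1$. Hence a flow that is $f$ short of the maximum has $f$ augmenting paths with disjoint inner vertices, one of which has at most $2N/f$ of them. For $\ell=1,2,4,\ldots$, up to the first $\ell\ge2N$, run $\min\{k,\lceil4N/\ell\rceil\}$ searches of depth $\ell$. We claim that after stage $\ell$ the flow has value at least $k$ or no augmenting path has at most $\ell$ inner vertices. This is clear if a search fails. Otherwise each search gains a unit, and by induction the flow was already at least $k$ or at most $4N/\ell$ short of the maximum.

If the final value is less than $k$, the flow is maximum. One more search finds the set reachable from the source, which is the least minimum cut. Taking $Y=\{v:v^-\text{ is reached}\}$ and $Z=\{v:v^+\text{ is not reached}\}$ gives the least separation of order $\kappa(a,b)$ with $K_a\subseteq Y$ and $K_b\subseteq Z$. Exchanging $a$ and $b$ gives the greatest. As $\beta$ is monotone, $s(a,b)$ is the lighter of the two.

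Each pair needs $\tO(N)$ rounds, $\tO(k_a)$ transmissions per node, and $O(|K_a|)$ announcements. Since $\sum_a|K_a|=\tO(N)$, Lemma~\ref{lem:tools} completes the proof.
\end{proof}

\begin{lemma}\label{lem:nested}
Any two separations $s(a,b)$ and $s(a',b')$ are nested.
\end{lemma}

\begin{proof}
Call them $s=(Y,Z)$ and $s'=(Y',Z')$, and suppose they are not nested. We may assume $\omega(s)<\omega(s')$. The order of $s$ is then less than $k_{a'}$ and $k_{b'}$. By (C1) and the minimality of $s'$, the sets $K_{a'}$ and $K_{b'}$ lie in the same side of $s$. Exchanging $a$ and $b$ if necessary, let this side be $Z$.

The separation $s\vee s'$ has $K_{a'}$ in its first side and $K_{b'}$ in its second, and it differs from $s'$. So it is heavier than $s'$. By \eqref{eq:submod}, $(Y\cap Y',Z\cup Z')$ is lighter than $s$. In the same way, $(Y\cap Z',Z\cup Y')$ is lighter than $s$. Both have order less than $k_a$ and have $K_b$ in the second side. By (C1) and the minimality of $s$, both have $K_a$ in the second side. But each vertex of $K_a\subseteq Y$ is also in the first side of one of them. Hence $|K_a|<2k_a$, contrary to (C1).
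\end{proof}

Recall that a {\em tree decomposition} is a tree $\cT$ with a bag $B_t\subseteq\cV$ at each vertex $t$, such that every edge of $\cG$ lies in a bag and every $\cT_v=\{t:v\in B_t\}$ is a nonempty subtree. An edge $tu$ of $\cT$ induces the separation whose sides are the unions of the bags on its two sides. These sides meet in $B_t\cap B_u$, and we call $|B_t\cap B_u|$ the {\em width} of the edge. We use the following fact \cite[Sections~3 and~4]{CDHS14}: if separations are pairwise nested and none has a side equal to $\cV$, then there is a tree decomposition whose edges induce exactly these separations, each once up to exchanging sides.

\begin{lemma}\label{lem:tree}
Suppose there is at least one committee. In $\tO(N)$ rounds, w.h.p., all nodes can learn a set $\cP$ of committees, called {\em pivots}, a tree decomposition $\cT$ with vertex set $\cP$, and a pivot $p(a)$ for every committee $a$, such that:
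\begin{itemize}
\item[(i)] distinct pivots $t,u$ are distinguishable, and $\kappa(t,u)$ is the least width on the path from $t$ to $u$;
\item[(ii)] $k_{p(a)}\ge k_a$ and $\kappa(a,p(a))\ge k_a$;
\item[(iii)] every $e\in\cE_a$ lies in a bag $B_{t(e)}$ such that all widths on the path from $p(a)$ to $t(e)$ are at least $k_a$.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Choosing pivots.} We use random pivoting, as is done for cut trees in \cite{AKT20}. Start with all committees in one group. In a step, each group chooses a pivot $p$ uniformly among its strongest committees, sets $p(p)=p$, and applies Lemma~\ref{lem:flow} to the pairs $(a,p)$ for its other committees $a$. If $a$ is not distinguishable from $p$, it leaves with $p(a)=p$, which gives (ii). The remaining committees are sorted into new groups, one for each value of $s(a,p)$.

Fix $a$, and let $p\ne q$ be strongest in its group. It cannot be that $q$ stays with $a$ when $p$ is chosen and also $p$ stays with $a$ when $q$ is chosen. Otherwise $s(a,p)=s(q,p)$ and $s(a,q)=s(p,q)$, so $K_a$ would lie in both sides of a separation of order less than $k_a$. Thus the expected number of committees of this strength that stay with $a$ is at most half their present number. There are $O(\log N)$ strengths, so w.h.p.\ the process ends after $O(\log^2N)$ steps.

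Let $t,u$ be distinct pivots, and let $p$ be the pivot of the last group containing both. If $p\in\{t,u\}$, then $s(t,u)$ was computed, up to exchanging sides. Otherwise $s(t,p)\ne s(u,p)$; say the former is lighter. Its order is less than $k_u$, so by the minimality of $s(u,p)$ it has $K_u$ in its second side. Hence $t$ and $u$ are distinguishable. A still lighter separation between $K_t$ and $K_u$ would have $K_p$ in one side, contradicting the minimality of $s(t,p)$ or $s(u,p)$. So $s(t,u)=s(t,p)$. In all cases the nodes hold $s(t,u)$ and know which computed separation it is. Every group but the first contributes one separation and one pivot. Hence, up to exchanging sides, there are at most $|\cP|-1$ separations $s(t,u)$.

{\em Existence of the tree.} By Lemma~\ref{lem:nested} and the fact above, these separations are induced by a tree decomposition $\cT^*$ with at most $|\cP|$ vertices. For a pivot $t$, direct each edge of width less than $k_t$ toward the side containing $K_t$. No two of these edges point away from each other, since $K_t$ would then lie in both sides of one of them. So all of them point toward some vertex. Distinct pivots $t,u$ direct the edge of $s(t,u)$ oppositely, so they get distinct vertices. We may therefore identify the vertices of $\cT^*$ with the pivots.

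The edge of $s(t,u)$ lies on the path from $t$ to $u$. Any edge of this path with width less than $\min\{k_t,k_u\}$ has $K_t$ and $K_u$ in opposite sides. This proves (i) for $\cT^*$. For $e\in\cE_a$, let $t(e)$ be the vertex nearest to $p(a)$ whose bag contains $e$. Suppose an edge between them has width less than $k_a$. By (ii) and (C1), the side containing $B_{p(a)}$ contains $K_{p(a)}$ and $K_a$. Then both ends of $e$ lie in both sides, and so in the nearer bag of this edge, a contradiction. This proves (iii) for $\cT^*$.

{\em Learning the tree.} A bag is the intersection of its own sides of the incident edges. Hence $B_t$ is the intersection of the first sides of the $s(t,u)$, $u\ne t$, and each node can work out which bags contain it. By (i), when $\cT^*$ is rooted, the edge from $t$ to its parent has width less than $k_t$. So $\sum_t|B_t|\le N+\sum_tk_t=\tO(N)$, and the bags can be announced. All nodes then choose the same tree $\cT$ on $\cP$ that makes these bags a tree decomposition. If $tu$ is an edge of one of $\cT,\cT^*$, then $B_t\cap B_u$ lies in every bag on the path from $t$ to $u$ in the other. So the least width between any two vertices is the same in both trees, and (i) and (iii) hold for $\cT$.
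\end{proof}

The tree $\cT$ may be deep, so all nodes apply the following form of tree contraction \cite{MillerReif85}. A {\em cluster} is a subtree of $\cT$ with a designated {\em head}. Initially each pivot is a cluster. In a phase, more than half of the clusters have at most two leaving edges. Choose at least half of these, pairwise nonadjacent. Merge each chosen cluster into the neighbor across its widest leaving edge, and let the neighbor keep its head. After $h=O(\log N)$ phases one cluster remains, whose head we call the {\em root}.

When a cluster with head $t$ is merged, denote it by $\cC_t$, the width of the edge used by $\kappa_t$, and the head of the neighbor by $\pi(t)$. We call $\pi(t)$ the {\em parent} of $t$ and $(t,\pi(t))$ a {\em link}. This defines a hierarchy of depth at most $h$, in which $\cC_t$ consists of $t$ and its descendants. For the root, $\cC_t=\cP$. Define
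\begin{gather*}
I_t=\{v:\cT_v\subseteq\cC_t\},\qquad P_t=\{v\notin I_t:\cT_v\cap\cC_t\ne\emptyset\},\\
I_t'=\bigcup_{\pi(x)=t}I_x,\qquad J_t=I_t\setminus I_t',\qquad Q_t=J_t\cup P_t.
\end{gather*}
This is a nested dissection \cite{George73}: $I_t$ is the interior of a cluster and $P_t$ is its boundary. The sets $J_t$ partition $\cV$.

\begin{lemma}\label{lem:hier}
Every neighbor of $I_t$ lies in $I_t\cup P_t$. For each child $x$ of $t$ we have $P_x\subseteq Q_t$, and no edge joins the interiors of two children. For every $t$ other than the root,
\[
|P_t|\le2\kappa_t\qquad\text{and}\qquad1\le\kappa_t=\kappa(t,\pi(t))<\min\{k_t,k_{\pi(t)}\}.
\]
\end{lemma}

\begin{proof}
A neighbor of $I_t$ shares a bag of $\cC_t$ with a node of $I_t$, which gives the first claim. If $v\in P_x$, then $\cT_v$ meets $\cC_x$ without lying in it. So $v\notin I_t'$, and hence $v\in Q_t$. This also shows that no edge joins two children's interiors. Each node of $P_t$ lies in both bags of one of the at most two edges leaving $\cC_t$, so $|P_t|\le2\kappa_t$.

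For the last claim we use an invariant: no edge on the path from the head of a cluster to a leaving edge is narrower than that leaving edge. When $\cC_t$ is merged, the invariant shows that the least width between $t$ and $\pi(t)$ is $\kappa_t$. The other leaving edge of $\cC_t$, if any, has width at most $\kappa_t$, so the invariant is preserved. Now apply Lemma~\ref{lem:tree}(i) and the connectivity of $\cG$.
\end{proof}

\section{Estimating the Spectrum in Scenario~\ref{sce:bits}}\label{sec:esti}

In this section, we let each pivot replace the interior of its cluster by a transfer function with $O(|I_t|\kappa_t)$ parameters. Since the link has $\kappa_t$ paths, passing this function to the parent costs only $O(|I_t|)$ transmissions per path. We first deliver the entries of $W$, then define the transfer functions, and then control the rounding errors.

Put $\nu=N/\epsilon$. Each node first rounds its row of $(1-\epsilon/8)W$ to $O(\log\nu)$ bits, with error at most $\epsilon/(8N)$ per entry and with zeros unchanged. The new matrix satisfies Assumption~\ref{asm:W} and is within $\epsilon/4$ of the old one. From now on $W$ denotes the new matrix. If there is no committee, all of $W$ can be announced, so we assume there is one.

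A {\em record} consists of $O(\log\nu)$ words, and a {\em slot} is the $O(\log\nu)$ rounds needed to transmit one. A committee {\em knows} something if all its members do. Give each link the {\em capacity} $\kappa_t$. For each committee $a$ that is not a pivot, add a link $(a,p(a))$ of capacity $k_a$. Lemma~\ref{lem:flow} provides as many disjoint paths for each link as its capacity. A {\em batch} is a set of records, no more numerous than this capacity, that one end of a link knows and the other end should know.

Any $q\le N^{O(1)}$ batches can be delivered in $\tO(N+q)$ slots, w.h.p. Indeed, after announcing the number of batches on each link, send each batch along its paths, one record per path. This takes at most $N$ slots and one transmission per node, so Lemma~\ref{lem:tools}(b) applies. Then apply (C2) to one batch after another.

\begin{lemma}\label{lem:deliver}
In $\tO(N)$ slots, w.h.p., every pivot $t$ can be made to know $W[J_t,Q_t]$ and $W[Q_t,J_t]$.
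\end{lemma}

\begin{proof}
Announce the diagonal of $W$ and its entries on $\cE_0$. By (C2) and (C3), committee $a$ can learn the entries on $\cE_a$ in $\tO(|K_a|)$ slots, and the committees do so in turn. Each edge and its two entries now form one record. Since $\sum_a|\cE_a|/k_a=\tO(N)$, all records of $\cE_a$ can be passed to $p(a)$, for all $a$, in $\tO(N)$ batches.

Next, move each $e\in\cE_a$ up and then down the hierarchy, from $p(a)$ to a pivot $t(e)$ as in Lemma~\ref{lem:tree}(iii). It uses the link $(x,\pi(x))$ only if $\cC_x$ contains exactly one of $p(a)$ and $t(e)$. The path between these in $\cT$ then contains an edge leaving $\cC_x$, so $\kappa_x\ge k_a$. Thus $2h$ steps suffice, each with at most $|\cP|+\sum_a|\cE_a|/k_a=\tO(N)$ batches.

Finally, move $e$ up from $t(e)$ until it first reaches a pivot whose interior contains an end of $e$. If it uses the link $(x,\pi(x))$, then both its ends are in $P_x$. So this link carries at most $4\kappa_x^2$ records, or $4\kappa_x$ batches, and $\sum_x\kappa_x=\tO(N)$. An edge with one end in $J_t$ and the other in $Q_t$ has $t(e)\in\cC_t$ and no end in $I'_t$, so it stops at $t$. The required entries that $t$ has not received are zero.
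\end{proof}

If $W$ is not normal, the transfer functions of its submatrices may have huge residues. Dense random noise is known to regularize eigenvalue problems \cite{BGKS23}, but it would destroy the sparsity we rely on. We instead add noise through the inputs and outputs of each cluster.

Let $\gamma=\epsilon/(8N|\cP|)$. For each pivot $t$, let $G_t$ be a square matrix indexed by the disjoint union $J_t\sqcup Q_t$. All entries of all $G_t$ are independent and uniform in the complex disc of radius $\gamma$. Let $\Pi_J$ and $\Pi_P$ consist of the columns $J_t$ and $P_t$ of the identity matrix on $Q_t$. Working upward from the leaves, define
\begin{gather*}
U_t=\diag(\Id_{J_t},W[I_t',Q_t]),\qquad V_t=\diag(\Id_{J_t},W[Q_t,I_t']),\qquad H_t=\begin{bmatrix}W[J_t,J_t]&\Pi_J^T\\ \Pi_J&0\end{bmatrix}+G_t,\\
A_t^0=\diag\bigl(0_{J_t},(A_x)_{\pi(x)=t}\bigr),\qquad A_t=A_t^0+U_tH_tV_t.
\end{gather*}
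By Lemma~\ref{lem:hier} and induction, after padding with zeros,
\begin{align}
A_t=W[I_t,I_t]+\sum_{x\in\cC_t}U_xG_xV_x,\qquad\|A_t-W[I_t,I_t]\|\le2N\gamma|\cP|=\epsilon/4.\label{eq:At}
\end{align}
In particular, $\|A_t\|\le2$. Introduce the transfer functions
\[
\Phi_t^0=V_t(z-A_t^0)^{-1}U_t,\quad\Phi_t=V_t(z-A_t)^{-1}U_t,\quad F_t=W[P_t,I_t](z-A_t)^{-1}W[I_t,P_t].
\]
Padding each $F_x$ to $Q_t\times Q_t$, Lemma~\ref{lem:hier} and the usual feedback identities give
\begin{gather}
\Phi_t^0=\diag\Bigl(z^{-1}\Id_{J_t},\sum_{\pi(x)=t}F_x\Bigr),\qquad F_t=\begin{bmatrix}W[P_t,J_t]&\Pi_P^T\end{bmatrix}\Phi_t\begin{bmatrix}W[J_t,P_t]\\ \Pi_P\end{bmatrix},\label{eq:F}\\
\Phi_t=(\Id-\Phi_t^0H_t)^{-1}\Phi_t^0,\qquad(\Id-\Phi_t^0H_t)^{-1}=\Id+\Phi_tH_t,\label{eq:feed}\\
\det(z-A_t)=\det(z-A_t^0)\det(\Id-\Phi_t^0H_t).\label{eq:det}
\end{gather}

Write $f\lesssim g$ if $f\le\nu^{O(1)}g$, with an exponent that depends only on $c$. The gap bound in the next lemma is an estimate of Minami type \cite{Minami96}.

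\begin{lemma}\label{lem:reg}
There is $\delta\in(0,1]$ with $1/\delta\lesssim1$ such that w.h.p., for all pivots $t$, the eigenvalues of $A_t$ are simple and more than $\delta$ apart, and all residues of $\Phi_t$ have norm $\lesssim1$.
\end{lemma}

\begin{proof}
If $g$ is uniform in the disc of radius $\gamma$, then for every $\zeta\in\mathbb C$,
\begin{align}
\mathbb E|\zeta-g|^{-1}\le2/\gamma,\qquad\mathbb E|\zeta-g|^{-3/2}\le4\gamma^{-3/2}\le(3/\gamma)^{3/2},\label{eq:mom}
\end{align}
because both integrals are largest at $\zeta=0$.

{\em Gaps.} Each $v\in I_t$ lies in one $J_x$ with $x\in\cC_t$. The $(v,v)$ entry $g_v$ of the first block of $G_x$ contributes only to the $(v,v)$ entry in \eqref{eq:At}. Condition on all other random entries, and fix $z$. For $S\subseteq I_t$, let $D_S$ be the minor of $z-A_t$ with the rows and columns in $S$ deleted. It is almost surely nonzero. If $S_i=\{v_1,\ldots,v_i\}$, then $D_{S_{i-1}}/D_{S_i}=\zeta_i-g_{v_i}$, where $\zeta_i$ does not depend on $g_{v_1},\ldots,g_{v_i}$. Integrating over $g_{v_1},g_{v_2},\ldots$ in this order shows that $D_S/D_\emptyset$ has $L^{3/2}$ norm at most $(3/\gamma)^{|S|}$. Put $r=\gamma/(3N)$ and
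\[
M(z)=\max_{|w|=r}\left|\frac{\det(z+w-A_t)}{\det(z-A_t)}\right|\le\sum_Sr^{|S|}\left|\frac{D_S}{D_\emptyset}\right|.
\]
By Minkowski's inequality, $M(z)$ has $L^{3/2}$ norm at most $(1+1/N)^N\le e$. Hence the expected area integral of $M^{3/2}$ over $|z|\le3$ is at most $9\pi e^{3/2}$.

By Jensen's formula, $M(z)\ge\prod_\mu\max\{1,r/|\mu-z|\}$, where $\mu$ runs over the eigenvalues with multiplicity. If two of them are within $\delta$ of each other, then $M\ge(r/(2\delta))^2$ on a disc of radius $\delta$ inside $|z|\le3$. The integral is then at least $\pi r^3/(8\delta)$. By Markov's inequality, this has probability at most $72e^{3/2}\delta/r^3$. Take $\delta$ to be a small enough power of $1/\nu$, and use a union bound over $t$.

{\em Residues.} Fix indices $i,j$, and condition on everything except $g=(G_t)_{ji}$. The matrix $A_t$ depends on $g$ through $g$ times the product of column $j$ of $U_t$ and row $i$ of $V_t$. By the Sherman--Morrison formula, for all but finitely many $z$,
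\[
(\Phi_t(z))_{ij}=\frac{\phi(z)}{1-g\phi(z)},
\]
where $\phi$ does not depend on $g$. By \eqref{eq:mom}, the expected area integral of $|(\Phi_t)_{ij}|$ over $|z|\le3$ is at most $18\pi/\gamma$. So w.h.p.\ all these integrals are $\lesssim1$. When the gaps exceed $\delta$, a residue can be computed on every circle of radius less than $\delta$ about its pole. Integrating over the radius bounds its modulus by the area integral divided by $2\pi\delta$.
\end{proof}

Assume from now on that the conclusion of Lemma~\ref{lem:reg} holds. Then
\[
F_t(z)=\sum_{j=1}^{|I_t|}\frac{\Theta_j}{z-\mu_j},
\]
where the $\mu_j$ are all the eigenvalues of $A_t$. Each $\Theta_j$ has rank at most one and, by \eqref{eq:F}, norm $\lesssim1$. An {\em $\eta$-summary} of $t$ is a list of $|I_t|$ triples $(\hat\mu_j,\xi_j,\psi_j)\in\mathbb C\times\mathbb C^{P_t}\times\mathbb C^{P_t}$ such that, in some order,
\[
|\hat\mu_j-\mu_j|\le\eta,\qquad\|\xi_j\psi_j^T-\Theta_j\|\le\eta.
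\]
Keeping only the eigenvalues and the boundary part of the eigenvectors is the idea behind Cuppen's method for symmetric tridiagonal matrices \cite{Cuppen81}.

Given summaries of its children, a pivot $t$ {\em merges} them with precision $b$ as follows. It forms $\hat A^0$, $\hat U$, and $\hat V$ like $A_t^0$, $U_t$, and $V_t$, but with new second blocks: the diagonal matrix of all the children's $\hat\mu_j$, the matrix with rows $\psi_j^T$, and the matrix with columns $\xi_j$, the vectors being padded to $Q_t$. It forms $\hat H$ from $H_t$ by truncating $G_t$ to $b$ binary places, and sets
\[
\hat A=\hat A^0+\hat U\hat H\hat V,\qquad\hat\Phi=\hat V(z-\hat A)^{-1}\hat U.
\]
It obtains $\hat F$ from $\hat\Phi$ as in \eqref{eq:F}. For each eigenvalue $\hat\mu$ of $\hat A$, it writes the residue of $\hat F$ at $\hat\mu$ as $\xi\psi^T$ with $\|\xi\|=\|\psi\|$, and it rounds $(\hat\mu,\xi,\psi)$ to $b$ binary places. All members use the same rules, so they get the same list. The next lemma shows that this is well defined and loses only $O(\log\nu)$ bits.

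\begin{lemma}\label{lem:merge}
There is a constant $C_1$ with the following property. If $2^{-b}\le\eta\le\nu^{-C_1}$ and $t$ merges $\eta$-summaries of its children, then the result is a $\nu^{C_1}\eta$-summary of $t$ whose entries have modulus $\lesssim1$.
\end{lemma}

\begin{proof}
Let $\Lambda$ consist of $0$ and the eigenvalues of $A_t^0$ and $A_t$, so that $|\Lambda|\le2N+1$. About each eigenvalue $\mu$ of $A_t$, choose a circle $\Gamma$ with radius in $[\delta/4,\delta/3]$ at distance at least $\delta/(100N)$ from $\Lambda$. This is possible because the excluded radii have measure at most $\delta/20$. These circles bound disjoint discs. Every estimate below holds on $\Gamma$ once $C_1$ is large enough.

The partial fraction expansions give $\|\Phi_t^0\|,\|\Phi_t\|\lesssim1$. Let $\hat\Phi^0=\hat V(z-\hat A^0)^{-1}\hat U$. It is obtained from the first formula in \eqref{eq:F} by replacing each $F_x$ with $\sum_j\xi_j\psi_j^T/(z-\hat\mu_j)$. Hence
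\[
\|\hat\Phi^0-\Phi_t^0\|\lesssim\eta,\qquad\|\hat H-H_t\|\lesssim\eta,\qquad\left|\frac{\det(z-\hat A^0)}{\det(z-A_t^0)}-1\right|\lesssim\eta.
\]
By \eqref{eq:feed} and $\|H_t\|\le3$, we have $\|(\Id-\Phi_t^0H_t)^{-1}\|\lesssim1$. Therefore
\[
\Id-\hat\Phi^0\hat H=(\Id-\Phi_t^0H_t)(\Id+R),\qquad\|R\|\lesssim\eta.
\]
The identities \eqref{eq:feed} and \eqref{eq:det} also hold for the hatted matrices, and $R$ has at most $2N$ rows. It follows that $\|\hat\Phi-\Phi_t\|\lesssim\eta$, and that $f(z)=\det(z-\hat A)/\det(z-A_t)$ satisfies $|f-1|\lesssim\eta$. In particular, $|f-1|<1/2$.

By Rouch\'e's theorem, $\hat A$ has exactly one eigenvalue $\hat\mu$ inside $\Gamma$. As $\hat A$ and $A_t$ have the same size, this accounts for all eigenvalues of $\hat A$, and they are simple. Moreover,
\[
|\hat\mu-\mu|=\left|\frac1{2\pi i}\oint_\Gamma z\frac{f'}{f}\,dz\right|=\left|\frac1{2\pi i}\oint_\Gamma\log f\,dz\right|\lesssim\eta.
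\]
The residue of $\hat F$ at the simple eigenvalue $\hat\mu$ has rank at most one. It differs from the residue of $F_t$ at $\mu$ by $\frac1{2\pi i}\oint_\Gamma(\hat F-F_t)\,dz$, which has norm $\lesssim\eta$. Its balanced factors thus have norm $\lesssim1$, and rounding them adds an error $\lesssim2^{-b}\le\eta$.
\end{proof}

Combining Sections~\ref{sec:comm}--\ref{sec:esti} gives the following algorithm and our main result:

\begin{algorithm}[For Scenario~\ref{sce:bits}]\label{alg:bits}\
\begin{enumerate}
\item The nodes round $W$, form the committees (Lemma~\ref{lem:comm}), build the tree (Lemma~\ref{lem:tree}), contract it, and find the paths of all links (Lemma~\ref{lem:flow}).
\item They deliver the entries of $W$ to the pivots (Lemma~\ref{lem:deliver}).
\item From the deepest level upward, each pivot merges the summaries of its children with precision $b=\lceil(C_1(h+2)+1)\log_2\nu\rceil$ and sends the result to its parent.
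\item The root announces the $N$ numbers $\hat\mu_j$ in its summary.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
In Scenario~\ref{sce:bits}, for every $\epsilon\in(0,1/2]$, every connected graph $\cG$, and every $W$ satisfying Assumption~\ref{asm:W}, Algorithm~\ref{alg:bits} takes $\tO(N\log(1/\epsilon))$ rounds and w.h.p.\ gives all nodes the same $\epsilon$-spectrum of $W$. It can be run without shared randomness.
\end{theorem}

\begin{proof}
{\em Accuracy.} Start with $\eta=2^{-b}$ and apply Lemma~\ref{lem:merge} on each of the at most $h+1$ levels. The error never exceeds $\nu^{C_1(h+1)}2^{-b}\le\nu^{-C_1-1}$, so the lemma always applies. The root $t$ has $I_t=\cV$, and its numbers $\hat\mu_j$ are within $\epsilon/2$ of the eigenvalues $\mu_j$ of $A_t$. In a Schur form of $A_t$, replace each diagonal entry $\mu_j$ by $\hat\mu_j$. The resulting matrix has the announced spectrum and is within $\epsilon/2$ of $A_t$. By \eqref{eq:At}, it is within $3\epsilon/4$ of the rounded matrix, and so within $\epsilon$ of the original one.

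{\em Rounds.} Since $b=O(\log N\log\nu)$, each number in a summary fits in one record. The summary of $t$ has $|I_t|(2|P_t|+1)\le5\kappa_t|I_t|$ numbers, so it fits in $5|I_t|$ batches. The interiors on one level are disjoint. Hence each level of Step~3 takes $\tO(N)$ slots, as do the other steps. The total is $\tO(N\log\nu)=\tO(N\log(1/\epsilon))$ rounds. The nodes stop when this budget is used up, even if one of the unlikely failures has occurred.

{\em Randomness.} We use Newman's argument \cite{Newman91}. After rounding, there are at most $2^{O(N^2\log\nu)}$ inputs $(\cG,W)$. On each of them, a random shared string fails to give a $(3\epsilon/4)$-spectrum with probability at most $N^{-c}$. By Hoeffding's inequality and a union bound, there is a list of $O(N^{2c+2}\log\nu)$ strings of which at most a fraction $2N^{-c}$ fail on any one input. Such a list depends only on $N$, $\epsilon$, and $c$, and we make it part of the algorithm. Node $1$ draws a position in the list and announces it, which takes one record. Replacing $c$ by $c+1$ absorbs the factor $2$.
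\end{proof}

\begin{corollary}\label{cor:forward}
If $W$ is normal, the output of Algorithm~\ref{alg:bits} can w.h.p.\ be matched one-to-one with the eigenvalues of $W$ with errors at most $2N\epsilon$. If $W$ is arbitrary and its largest Jordan block has size $m$, the same holds with errors at most $2N(C_W\epsilon)^{1/m}$, where $C_W$ depends only on $W$.
\end{corollary}

\begin{proof}
For $|z|\le2$, the Jordan form gives $\|(z-W)^{-1}\|\le C_W\operatorname{dist}(z,\operatorname{spec}W)^{-m}$. For normal $W$ we can take $C_W=m=1$. So along the segment from $W$ to a matrix $W'$ with $\|W'-W\|\le\epsilon$, all eigenvalues stay in the union of the discs of radius $(C_W\epsilon)^{1/m}$ about those of $W$. By continuity, each connected component of this union holds equally many eigenvalues of $W$ and $W'$. Its diameter is at most $2N(C_W\epsilon)^{1/m}$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:forward}, the error decays exponentially in the number of rounds allowed, at a rate of at least $1/(mN\operatorname{polylog}N)$. This extends the exponential convergence of \cite{YangTang15} to all $W$ and to quantized messages, with a rate free of any condition number. There is a price. Unlike Algorithm~\ref{alg:real} and the algorithms of \cite{YangTang15}, Algorithm~\ref{alg:bits} passes entries of $W$ to other nodes. It also relies on the labels, and we make no claim that its local computations are efficient.\qed
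\end{remark}

\section{Lower Bounds for Scenario~\ref{sce:bits}}\label{sec:lower}

In this section, we show by counting that Theorem~\ref{thm:main} is tight up to powers of $\log N$, both for high accuracy and for plain Laplacians.

\begin{theorem}\label{thm:lower}
Let $N$ be large, and consider algorithms in Scenario~\ref{sce:bits} in which each node is correct with probability at least $2/3$.

(a) If $\epsilon\le N^{-3}$, finding an $\epsilon$-spectrum of every $W$ satisfying Assumption~\ref{asm:W} takes $\Omega(N\log(1/\epsilon)/\log N)$ rounds on any graph with a node of degree one.

(b) Finding all Laplacian eigenvalues, with multiplicities, with errors less than $1/2$ takes $\Omega(N/\log N)$ rounds on graphs of diameter two.
\end{theorem}

\begin{proof}
Suppose a node of degree one has the same initial data in $q$ inputs, no two of which share a correct output. For fixed random bits it has at most $2^{O(T\log N)}$ possible outputs after $T$ rounds. Averaging over the inputs gives $T=\Omega(\log q/\log N)$.

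For (a), let $W$ be diagonal. Put $0$ at the node of degree one and $N-1$ distinct multiples of $5N\epsilon$ from $(0,1]$ at the other nodes. By the proof of Corollary~\ref{cor:forward}, different sets of multiples share no $\epsilon$-spectrum. There are at least $(10N^2\epsilon)^{-(N-1)}=2^{\Omega(N\log(1/\epsilon))}$ such sets.

For (b), we use threshold graphs, whose Laplacian spectra are known to be integral \cite{Merris94}. Add the nodes $1,\ldots,N$ in order, joining each to all earlier nodes or to none. Join node $N-1$ to none and node $N$ to all, so that the diameter is two and node $N-1$ has degree one. Adding an isolated node appends the eigenvalue $0$. Adding node $n$ joined to all earlier nodes keeps one eigenvalue $0$, raises the others by $1$, and appends $n$. Laplacian eigenvalues of a graph on $n-1$ nodes are at most $n-1$, so the spectrum reveals the last step and the previous spectrum. Thus the $2^{N-3}$ choices give distinct integer spectra.
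\end{proof}

The task in (b) is solved in $\tO(N)$ rounds by Corollary~\ref{cor:forward}, applied to the Laplacian divided by $N$ with $\epsilon=1/(5N^2)$.

\section{Conclusion}\label{sec:conc}

In this paper, we have shown that the labeled nodes of a connected undirected graph, given free local computation, can learn the whole spectrum of any real matrix of norm at most one supported on the graph with nearly linear communication per node. They can do so exactly with $O(N)$ real broadcasts each, and with backward error $\epsilon$ with $\tO(N\log(1/\epsilon))$ short broadcasts each. The latter bound is nearly optimal for $\epsilon\le N^{-3}$. It remains open whether it can be reached on directed networks, by a deterministic algorithm, or without revealing entries of the matrix.

\end{document}
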